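\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Th}{Theorem}
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Rk}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\eps}{\varepsilon}
\newcommand{\stab}{\overset{\mathcal L-s}{\Longrightarrow}}

\begin{document}

\title{Power variations for fractional Brown--Resnick processes:\\ bias expansion and central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the realized power variations of the logarithm of a Brown--Resnick process on $[0,1]$ built from time-changed fractional Brownian motions. For every Hurst index $H<3/4$, every real power $p>-1/2$ and every positive deterministic volatility that is H\"older of order greater than $1/4$, we prove a functional stable central limit theorem at rate $\sqrt n$. It holds after subtracting $\lfloor 1/(2H)\rfloor$ random bias terms, of orders $n^{-H},n^{-2H},\dots$. These are explicit combinations of the collision local times of the leading spectral processes and of their derivatives. For $p=2$, each term is nonzero with positive probability. The case $H=1/2$ extends a theorem of Robert, which requires an integer power and a H\"older exponent greater than $1/2$.
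\end{abstract}

\section{Introduction}

Power variations are the basic tool for recovering the local scale of a process from one finely sampled path. Their fluctuations are well understood for It\^o semimartingales, see Jacod and Protter (2011). For fractional Brownian motion with Hurst index $H<3/4$, they are Gaussian of order $n^{-1/2}$ by the theorem of Breuer and Major (1983).

The max-stable processes of Brown and Resnick (1977) and Kabluchko, Schlather and de Haan (2009) behave differently. Their logarithm is the maximum of infinitely many Gaussian paths, and the changes of the leading path create a bias. Robert (2018) treated spectral processes that are exponential martingales, which corresponds to $H=1/2$. For integer powers $p\ge1$ and a deterministic volatility with H\"older exponent $\alpha>1/2$, he obtained a central limit theorem whose conditional mean is a sum of local times. He expected it to hold for all real $p\ge1$.

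Podolskij and Rosenbaum (2018) proposed an extension to fractional spectral processes. They analysed the quadratic variation of the absolute value of a fractional Brownian motion. For $H<1/2$ they showed that its error, multiplied by $n^H$, converges in probability to a multiple of the local time. Chenavier and Robert (2022, 2025) proved results of this type for squared increments of planar Brown--Resnick fields and of the maximum of two fractional Brownian fields, observed at Poisson sites, with $H<1/2$. In the rough range $H<1/2$, these results give the leading bias term only, and the Gaussian fluctuation is part of the remainder.

In this paper we determine, on the line, all the terms that lie above the Gaussian fluctuation. Let $H<3/4$, $p>-1/2$ and $\alpha>1/4$. Our main result, Theorem \ref{main}, shows that the error of the normalized power variation is
\[
n^{-H}\Lambda_1+n^{-2H}\Lambda_2+\dots+n^{-KH}\Lambda_K,\qquad K=\lfloor 1/(2H)\rfloor ,
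\]
plus $n^{-1/2}$ times a process with a centered Gaussian limit. The term $\Lambda_1$ is the local time bias of the papers above. The term $\Lambda_2$ is carried by the times at which \emph{three} paths share the maximum, so it has no counterpart for two paths. For $p=2$ we prove that no $\Lambda_q$ vanishes identically. A new bias term therefore appears at each of the values $H=1/2,1/4,1/6,\dots$. At $H=1/2$ we obtain Robert's theorem for all real $p>-1/2$ and $\alpha>1/4$, and this condition on $\alpha$ is sharp. We do not treat $H\ge3/4$, random volatilities or fields in higher dimension.

Several ideas come from earlier work. The separation of each increment into a Gaussian term and a switching term is Robert's. The comparison of Gaussian densities follows Podolskij and Rosenbaum (2018). Derivatives of the local time were introduced in the high-frequency analysis of a single fractional Brownian motion by Jaramillo, Nourdin and Peccati (2021). Freezing weights on blocks and evaluating them symmetrically are standard for weighted variations, see Nourdin, Nualart and Tudor (2010) and Nualart and Zeineddine (2017). One moment bound is taken from Nourdin and Nualart (2020). The main new ingredient is an exact representation of the switching term, for any number of paths, as a mixture of translated surface measures (Lemma \ref{geo}). It reduces the expansion to Taylor's formula for a Gaussian density.

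Section 2 defines the model and the bias terms. Section 3 states the results, first for finitely many fractional Brownian motions and then for Brown--Resnick processes. The proofs are in the Appendix.

\section{Setting, definitions and assumptions}

Throughout the paper we assume that
\begin{equation}\label{ass}
0<H<\tfrac34,\qquad p>-\tfrac12,\qquad \sigma:[0,1]\to(0,\infty)\text{ is non-random and $\alpha$-H\"older},\quad\alpha>\tfrac14 .
\end{equation}
We set $K=\lfloor1/(2H)\rfloor$ and $\tau(t)=\int_0^t\sigma_s^{1/H}ds$.

On a space $(\Omega,\mathcal F,\Pp)$, let $W,W_1,W_2,\dots$ be independent fractional Brownian motions on $\R$, vanishing at time $0$, with $\E(W_t-W_s)^2=|t-s|^{2H}$. Let $R_1>R_2>\cdots$ be the points of an independent Poisson process on $(0,\infty)$ with mean measure $dr/r^2$. The Brown--Resnick process $\eta$ is given by
\begin{equation}\label{BR}
\log\eta_t=\bigvee_{j\ge1}Z_{j,t},\qquad Z_{j,t}=\log R_j+W_{j,\tau(t)}-\tfrac12\tau(t)^{2H},\qquad t\in[0,1].
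\end{equation}
For constant $\sigma$, this is the stationary process with variogram $\sigma^2|t|^{2H}$. For $H=1/2$, $W_{\tau(t)}$ is the Wiener integral of $\sigma$ against a Brownian motion, and we recover the class of Robert (2018), where the volatility is denoted by $H_s$.

We next define the local times. Let $\rho$ be a smooth even probability density supported in $[-1,1]$. Let $\rho_\kappa=\kappa^{-1}\rho(\cdot/\kappa)$, with distribution function $F_\kappa$. For $j\ne k$, and for $z$ a finite vector or a sequence tending to $-\infty$, put
\[
\mu^\kappa_{jk}(z)=\int_\R\rho_\kappa(z_j-x)\rho_\kappa(z_k-x)\prod_{l\ne j,k}F_\kappa(x-z_l)\,dx .
\]
In finite dimension, this is the convolution of $\bigotimes_l\rho_\kappa$ with the measure
\[
\mu_{jk}(dz)=\delta(z_j-z_k)\,\mathbb I_{\{z_l<z_j,\ l\ne j,k\}}\,dz .
\]
For a multi-index $\beta$ with $|\beta|\le K-1$ and a bounded non-random Borel function $g$, define
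\begin{equation}\label{L}
L^\beta_{jk}(g)_t=\lim_{\kappa\to0}\int_0^tg_s\,\partial^\beta\mu_{jk}^\kappa(Z_s)\,ds\qquad\text{in probability}.
\end{equation}
The existence of this limit is part of our results. The process $L^0_{jk}$ is the local time during which the paths $j$ and $k$ share the maximum. If $1_l$ is the $l$-th unit multi-index and $l\neq j,k$, then $L_{jkl}:=-L_{jk}^{1_l}$ is symmetric in $(j,k,l)$. It is the local time during which these three paths share the maximum.

Write $f(u)=|u|^p$. For a vector or sequence $\xi$, let $w(u)=(|\xi_l-u|)_l$, and define a signed measure $\nu^\xi_{jk}$ by
\begin{equation}\label{nu}
\int G\,d\nu^\xi_{jk}=\int_{\xi_j\wedge\xi_k}^{\xi_j\vee\xi_k}f(u)G(w(u))\,du-\frac{|\xi_j-\xi_k|}2\sum_{l\in\{j,k\}}f(\xi_l)\int_0^1G(\theta w(\xi_l))\,d\theta .
\end{equation}
Let $\nu_{jk}=\E\nu_{jk}^\xi$, where the $\xi_l$ are independent standard Gaussian variables. Let $\He_\beta$ be the Hermite polynomials, defined by $e^{z\cdot w-|z|^2/2}=\sum_\beta\He_\beta(w)z^\beta/\beta!$. For $1\le q\le K$, the bias terms are
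\begin{equation}\label{Lambda}
\Lambda_{q,t}=\sum_{j<k}\sum_{|\beta|=q-1}c_{jk}(\beta)L^\beta_{jk}(\sigma^{p+q})_t,\qquad c_{jk}(\beta)=\frac1{2^{|\beta|}\beta!}\int\He_\beta\,d\nu_{jk}.
\end{equation}
The constants $c_{jk}(\beta)$ do not depend on $H$, on $\sigma$ or on the number of paths.

\section{Asymptotic behaviors of normalized power variations}

With $\Delta_i^nX=X_{i/n}-X_{(i-1)/n}$, the normalized power variation of a process $X$ is
\[
B(p,X)^n_t=n^{pH-1}\sum_{i=1}^{\lfloor nt\rfloor}|\Delta_i^nX|^p .
\]
Let $m_p$ be the $p$-th absolute moment of the standard Gaussian law, let $\bar f=f-m_p$, and let
\[
v^2=\sum_{h\in\mathbb Z}\Cov\big(|W_{t+1}-W_t|^p,|W_{t+h+1}-W_{t+h}|^p\big),
\]
which does not depend on $t$. We write $\stab$ for $\mathcal F$-stable convergence in law in the Skorokhod space $D[0,1]$. The letter $\tilde W$ denotes a standard Brownian motion, defined on an extension of the space and independent of $\mathcal F$.

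\subsection{The maximum of finitely many fractional Brownian motions}

Fix $N\ge2$ and consider, in place of (\ref{BR}),
\begin{equation}\label{fin}
Z_{j,t}=W_{j,1+\tau(t)},\quad 1\le j\le N,\qquad X=Z_1\vee\dots\vee Z_N .
\end{equation}
Put
\[
\eps_i=(\Delta_i^n\tau)^H,\qquad\bar\sigma_i=n^H\eps_i,\qquad M_i=\tfrac12(Z_{(i-1)/n}+Z_{i/n}),\qquad\xi_i=\Delta_i^nZ/\eps_i .
\]
The vector $\xi_i$ is standard Gaussian in $\R^N$. We work with the midpoint $M_i$ because its covariance with $\xi_i$ is $O(n^{H-1})$. For $H\le1/2$, the left endpoint would give a covariance of order up to $n^{-H}$.

Let $\chi_j$ be the indicator of the cone $\mathcal C_j=\{y\in\R^N:y_j>y_l,\ l\ne j\}$, and let
\[
\Psi(y,\xi)=f\Big(\max_l(y_l+\xi_l/2)-\max_l(y_l-\xi_l/2)\Big)-\sum_jf(\xi_j)\chi_j(y).
\]
With $\Psi_i=\Psi(M_i/\eps_i,\xi_i)$, we have almost surely
\begin{equation}\label{dec}
|n^H\Delta_i^nX|^p=\bar\sigma_i^p\Big(m_p+\Psi_i+\sum_j\bar f(\xi_{i,j})\chi_j(M_i)\Big).
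\end{equation}
The second term produces the bias, and the third produces the Gaussian limit.

\begin{Prop}\label{finite}
Assume (\ref{ass}) and consider the model (\ref{fin}). The limits (\ref{L}) exist in $L^2$ and have continuous versions. As $n\to\infty$,
\[
\sqrt n\Big(B(p,X)_t^n-m_p\int_0^t\sigma_s^pds-\sum_{q=1}^Kn^{-qH}\Lambda_{q,t}\Big)\stab v\int_0^t\sigma_s^p\,d\tilde W_s .
\]
\end{Prop}

\subsection{The logarithm of the Brown--Resnick process}

We now return to the model (\ref{BR}) and state the main result.

\begin{Th}\label{main}
Assume (\ref{ass}). The limits (\ref{L}) exist and have continuous versions, and almost surely only finitely many terms of (\ref{Lambda}) are nonzero. As $n\to\infty$,
\[
\sqrt n\Big(B(p,\log\eta)_t^n-m_p\int_0^t\sigma_s^pds-\sum_{q=1}^Kn^{-qH}\Lambda_{q,t}\Big)\stab v\int_0^t\sigma_s^p\,d\tilde W_s .
\]
\end{Th}

The sum is empty for $H>1/2$. When $H=1/(2K)$, its last term may be moved to the right-hand side, where $\Lambda_K$ becomes the conditional mean of the limit. The next result describes the bias terms.

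\begin{Prop}\label{bias}
Assume (\ref{ass}) with $H\le1/2$, and consider the model (\ref{BR}).
\begin{enumerate}
\item[(i)] We have $\Lambda_1=\lambda_p\sum_{j<k}L^0_{jk}(\sigma^{p+1})$, where
\[
\lambda_p=-\frac{p\,m_p}{\sqrt\pi}\int_0^1(1-x^2)(1-x^2/2)^{p/2-1}dx .
\]
\item[(ii)] If $H\le1/4$, then $\Lambda_2=3\big(c_{12}(1_1)-c_{12}(1_3)\big)\sum_{j<k<l}L_{jkl}(\sigma^{p+2})$.
\item[(iii)] Let $0<t\le1$ and $1\le q\le K$. If $p=2$, then $\Pp(\Lambda_{q,t}\ne0)>0$. The same holds if $q=1$ and $p\ne0$, and if $q$ is odd and $0\ne p\le2$.
\end{enumerate}
\end{Prop}

\begin{Rk}\rm
Let $H=1/2$. Then $K=1$ and $v^2=m_{2p}-m_p^2$. Let $L^0_{Z_k-Z_j}$ be the semimartingale local time at zero. By the occupation formula, $(\rho_\kappa*\rho_\kappa)(Z_{k,s}-Z_{j,s})\,ds$ converges weakly to $dL^0_{Z_k-Z_j,s}/(2\sigma_s^2)$. Since three of the paths never meet, we get
\[
\Lambda_{1,t}=\frac{\lambda_p}2\sum_{j<k}\int_0^t\sigma_s^{p-1}\,\mathbb I_{\{Z_{j,s}\wedge Z_{k,s}>\vee_{l\ne j,k}Z_{l,s}\}}\,dL^0_{Z_k-Z_j,s}.
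\]
Theorem \ref{main} thus contains Proposition 4 of Robert (2018) and proves the extension expected in his Remark 1. His sums stop at $\lfloor nt\rfloor-1$, which makes no difference because the limit is continuous. For instance, $\lambda_1=-1/\pi$ and $\lambda_2=-4/(3\sqrt\pi)$.
\end{Rk}

\begin{Rk}\label{sharp}\rm
For $p\ne0$, the constant $v$ is no longer finite at $p=-1/2$ or at $H=3/4$. If $pH\notin\{0,1\}$, the conclusion of Theorem \ref{main} fails for some $1/4$-H\"older function $\sigma$.
\end{Rk}

Because the exponents of the expansion are known, Richardson extrapolation removes the bias without estimating any local time. Define $b_0,\dots,b_K$ by
\[
\sum_{d=0}^Kb_dx^d=\prod_{q=1}^K\frac{x-2^{-qH}}{1-2^{-qH}} .
\]

\begin{Cor}\label{cor}
Assume (\ref{ass}). As $n\to\infty$,
\[
\sqrt n\Big(\sum_{d=0}^Kb_dB(p,\log\eta)^{2^dn}_t-m_p\int_0^t\sigma_s^pds\Big)\stab\tilde v\int_0^t\sigma_s^p\,d\tilde W_s ,
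\]
where $\tilde v^2=\lim_nn\Var\big(\sum_db_dB(p,W)_1^{2^dn}\big)$ is finite and depends only on $p$ and $H$.
\end{Cor}

\section{Appendix}

The letters $C$ and $c$ denote positive constants that may depend on $N,H,p,\sigma$ but not on $n$, which is taken large. We may assume $\alpha\le1/2$. We write
\[
\eps=n^{-H},\qquad I_i=((i-1)/n,i/n],\qquad t_i=1+\tau(i/n),\qquad\gamma_h=(1+|h|)^{2H-2}.
\]
Note that $c/n\le t_i-t_{i-1}\le C/n$. In Sections 4.1 and 4.2 we work with the model (\ref{fin}).

\subsection{Preliminary lemmas}

For a Schwartz function $\phi$ on $\R^N$ and $e\ge0$, set
\[
\mathcal T_e^\xi\phi=e\sum_{j<k}\iint\phi(m-ew/2)\,\mu_{jk}(dm)\,\nu_{jk}^\xi(dw).
\]
Define $\mathcal T_e$ in the same way, with $\nu_{jk}$ in place of $\nu^\xi_{jk}$. The measure $\nu^\xi_{jk}$ is supported in $\{|w|\le C|\xi|\}$, and its total variation is integrable against $\exp(-c|\xi|^2)\,d\xi$ for every $c>0$. In particular $|\nu_{jk}|$ has moments of all orders.

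\begin{Lem}\label{geo}
Let $e>0$ and let $\xi$ have distinct nonzero coordinates. Then
\[
\int\Psi(m/e,\xi)\phi(m)\,dm=\mathcal T_e^\xi\phi .
\]
Moreover, $\E|\Psi_i|+\E\Psi_i^2\le C\eps$.
\end{Lem}

\noindent\emph{Proof.} By scaling we may take $e=1$. Let $A_{jk}$ be the set of $y$ such that $j$ is the unique maximizer of $y-\xi/2$ and $k$ is the unique maximizer of $y+\xi/2$. Let $u=\max(y+\xi/2)-\max(y-\xi/2)$.

We have $A_{jj}=\mathcal C_j-w(\xi_j)/2\subset\mathcal C_j$, and $u=\xi_j$ on this set. Differentiating $\int_{\mathcal C_j}\phi(y-\theta w(\xi_j)/2)dy$ in $\theta$ gives
\[
\int_{\mathcal C_j\setminus A_{jj}}\phi=\sum_{k\ne j}\frac{|\xi_k-\xi_j|}2\int_0^1\!\!\int\phi(m-\theta w(\xi_j)/2)\,\mu_{jk}(dm)\,d\theta .
\]

For $j\ne k$, we have $u=y_k-y_j+(\xi_j+\xi_k)/2$ on $A_{jk}$. The two inequalities between the coordinates $j$ and $k$ say that $\xi_j<u<\xi_k$. Put $m=y+w(u)/2$, that is,
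\[
m_l=(y_l-\xi_l/2+u/2)\vee(y_l+\xi_l/2-u/2).
\]
Then $m_j=m_k$, and the remaining inequalities say exactly that $m_l<m_j$ for $l\ne j,k$. The map $(u,(m_l)_{l\ne k})\mapsto y$ has Jacobian of modulus one. Hence, for $\xi_j<\xi_k$,
\[
\int_{A_{jk}}f(u)\phi(y)\,dy=\int_{\xi_j}^{\xi_k}f(u)\int\phi(m-w(u)/2)\,\mu_{jk}(dm)\,du .
\]
The identity follows, since almost everywhere
\[
\Psi=f(u)\sum_{j\ne k}\mathbb I_{A_{jk}}-\sum_jf(\xi_j)\mathbb I_{\mathcal C_j\setminus A_{jj}} .
\]

For $\phi\ge0$ and $a\in\{1,2\}$, the same computation bounds $\int|\Psi(m/e,\xi)|^a\phi(m)dm$. It suffices to replace $f$ by $f^a$, and the minus sign by a plus sign, in (\ref{nu}). The density of $(M_i,\xi_i)$ is at most $C\exp(-c|m|^2-c|\xi|^2)$, because $\Var M_{i,j}$ is bounded above and below and $\Cov(M_{i,j},\xi_{i,j})=O(n^{H-1})$. Since $2p>-1$ and $\sup_x\int\exp(-c|m-x|^2)\mu_{jk}(dm)<\infty$, the moment bound follows. \hfill$\square$

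\begin{Lem}\label{bump}
(a) Let $Y=\sum_ac_aW_{u_a}$ be a finite sum with $\sum_ac_a=0$. Let $\psi$ be a $C^2$ function supported in an interval of length $4d$, with $|\psi^{(l)}|\le Ad^{-l}$ for $l\le2$. Then $|\sum_ac_a\psi(u_a)|\le CAd^{-H}\|Y\|_2$.

(b) For $1\le h\le n$, the orthogonal projection of $\xi_{i,j}$ on the linear span of $M_{i,j}$ and $\{Z_{j,a/n}:|a-i|\ge h\}$ has norm at most $Ch^{H-1}$.
\end{Lem}

\noindent\emph{Proof.} (a) The spectral representation of $W$ gives
\[
\|Y\|_2^2=c_H\int\Big|\sum_ac_ae^{\mathrm i\lambda u_a}\Big|^2|\lambda|^{-1-2H}d\lambda .
\]
Moreover $|\hat\psi(\lambda)|\le CAd\min(1,|d\lambda|^{-2})$, so $\int|\hat\psi|^2|\lambda|^{1+2H}\le CA^2d^{-2H}$. Fourier inversion and the Cauchy--Schwarz inequality give the claim.

(b) We may assume that $h$ is large. Write an element $Y$ of the span as in (a), adding a multiple of $W_{j,0}=0$. Then $\Cov(\xi_{i,j},Y)=\sum_ac_a\psi(u_a)$, where
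\[
\psi(u)=\big(|u-t_{i-1}|^{2H}-|u-t_i|^{2H}\big)/(2\eps_i).
\]
The points $t_{i-1}$ and $t_i$ have equal coefficients and opposite values of $\psi$, so their contributions cancel. All other points, including the origin, are at distance at least $d_0=ch/n$ from the center of $[t_{i-1},t_i]$.

Cut $\psi$ with a smooth dyadic partition of unity on that region. The piece at distance comparable to $d=2^kd_0$, $k\ge0$, vanishes on $[t_{i-1},t_i]$ and satisfies the hypothesis of (a) with $A=Cn^{H-1}d^{2H-1}$. It contributes at most $C(2^kh)^{H-1}\|Y\|_2$. Summing over $k$ concludes the proof. \hfill$\square$

\medskip
For the last lemma, fix $j$ and write $\zeta_i=\xi_{i,j}$ and $\varrho_{ii'}=\E\zeta_i\zeta_{i'}$. The covariance function of $W$ gives $|\varrho_{ii'}|\le C\gamma_{i-i'}$. Fix $\ell\in(2,4]$ with $\ell p>-1$, and define $\ell^*\ge2$ by $2/\ell+1/\ell^*=1$.

\begin{Lem}\label{cov}
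Let $\mathcal A\subset\{0,\dots,n\}$ and $\bar\gamma_i=\sum_{a\in\mathcal A}\gamma_{i-a}$. Let each $Y_i$ be a bounded function of $M_i$ and $(Z_{a/n})_{a\in\mathcal A}$. Then, with $C$ independent of $\mathcal A$,
\[
\big|\E[\bar f(\zeta_i)\bar f(\zeta_{i'})Y_iY_{i'}]\big|\le C(\gamma_{i-i'}+\bar\gamma_i)(\gamma_{i-i'}+\bar\gamma_{i'})\|Y_iY_{i'}\|_{\ell^*}.
\]
\end{Lem}

\noindent\emph{Proof.} Put $b^2=C_1(\gamma_{i-i'}+\bar\gamma_i)$ and $b'^2=C_1(\gamma_{i-i'}+\bar\gamma_{i'})$. Let $\mathcal G$ be generated by $M_i$, $M_{i'}$ and $(Z_{a/n})_{a\in\mathcal A}$. For $C_1$ large, we have $|\varrho_{ii'}|\le bb'$, and Lemma \ref{bump}(b) gives
\[
\|\E[\zeta_i|\mathcal G,\zeta_{i'}]\|_2\le b,\qquad\|\E[\zeta_{i'}|\mathcal G,\zeta_i]\|_2\le b'.
\]

The function $F(x,y)=\E\bar f(x+\sqrt{1-y}\,\zeta_1)$ is smooth for $0\le y\le1/2$, and its derivatives grow polynomially in $x$. It is even in $x$, and $F(0,0)=0$. Up to polynomial factors in $x$, we thus have $F=O(x^2+y)$ and $\partial_xF=O(|x|)$.

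If $b,b'\ge1/4$, the claim is H\"older's inequality. If $b'<1/4\le b$, then $\|\E[\bar f(\zeta_{i'})|\mathcal G,\zeta_i]\|_\ell\le Cb'^2$, and H\"older's inequality applies again. The case $b<1/4\le b'$ is symmetric.

Suppose that $b,b'<1/4$. Given $\mathcal G$, the pair $(\zeta_i,\zeta_{i'})$ is Gaussian with means $x,x'$, variances $1-y,1-y'$ and covariance $z$. Here $y=\E x^2\le b^2$, $y'=\E x'^2\le b'^2$ and $|z|\le2bb'$. Gaussian densities satisfy $\partial_z=\partial_x\partial_{x'}$, so Taylor's formula in $z$ gives
\begin{align*}
\E[\bar f(\zeta_i)\bar f(\zeta_{i'})|\mathcal G]={}&F(x,y)F(x',y')+z\,\partial_xF(x,y)\,\partial_xF(x',y')\\
&+O\big(z^2(1+|x|+|x'|)^C\big).
\end{align*}
Since $x$ and $x'$ are centered Gaussian, this has $L^2$ norm at most $Cb^2b'^2$. \hfill$\square$

\subsection{Proof of Proposition \ref{finite}}

We treat the three terms of (\ref{dec}) in turn.

\medskip\noindent
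Step 1) \emph{The deterministic term.} The number $\bar\sigma_i^{1/H}$ is the mean of $\sigma^{1/H}$ over $I_i$. In a Taylor expansion around this mean, the linear term integrates to zero. Hence, for each real $a$,
\begin{equation}\label{avg}
n\int_{I_i}\sigma_s^a\,ds=\bar\sigma_i^a+O(n^{-2\alpha}).
\end{equation}
It follows that $n^{-1}\sum_{i\le nt}\bar\sigma_i^p=\int_0^t\sigma_s^pds+o(n^{-1/2})$, uniformly in $t$.

In Steps 2 to 5 we prove that
\begin{equation}\label{goal}
\sup_{t\le1}\Big|\frac1n\sum_{i\le nt}\bar\sigma_i^p\Psi_i-\sum_{q=1}^K\eps^q\Lambda_{q,t}\Big|=o_\Pp(n^{-1/2}).
\end{equation}
For $H>1/2$ this follows from $\E|\Psi_i|\le C\eps$. We therefore assume $H\le1/2$ in these steps.

\medskip\noindent
Step 2) \emph{Existence of the local times.} For $s\ne u$, let $r=|s-u|$ and let $\Gamma(s,u)$ be the covariance matrix of $(Z_{1,s},Z_{1,u})$. We call $(m,(m'-m)/r^H)$ the reduced coordinates of $(m,m')$. In these coordinates, $\Gamma(s,u)$ stays in a compact set of positive definite matrices. Indeed, the variances are bounded above and below, and the correlation is continuous, of modulus less than one, and $O(r^H)$.

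For $c_0$ small, the same is true of
\[
\Gamma(s,u)-\tfrac14\operatorname{diag}(e^2,e'^2),\qquad0\le e,e'\le c_0r^H .
\]
Let $\pi^{e,e'}_{s,u}(m,m')$ be the density on $\R^N\times\R^N$ of $N$ independent centered Gaussian pairs with this covariance. In reduced coordinates, the covariance is a polynomial in $e/r^H$ and $e'/r^H$ with bounded coefficients. Hence every derivative $\partial^d$ of order $d$ in $(m,m',e,e')$ satisfies
\begin{equation}\label{der}
|\partial^d\pi_{s,u}^{e,e'}|\le C_dr^{-dH}G_r,\qquad G_r(m,m')=r^{-NH}\exp\Big(-c|m|^2-c\frac{|m'-m|^2}{r^{2H}}\Big).
\end{equation}
Each $\mu_{jk}$ is dominated by a multiple of Lebesgue measure on a hyperplane. Integrating first in $m'$, we obtain
\begin{equation}\label{int}
\sup_{x,x'}\iint G_r(m-x,m'-x')\,\mu_{jk}(dm)\,\mu_{j'k'}(dm')\le Cr^{-H}.
\end{equation}

In $\E[\partial^\beta\mu^\kappa_{jk}(Z_s)\,\partial^\beta\mu^{\kappa'}_{jk}(Z_u)]$, move the derivatives and the mollifiers onto $\pi^{0,0}_{s,u}$. By (\ref{der}) and (\ref{int}), this expectation converges as $\kappa,\kappa'\to0$ and is bounded by $Cr^{-H(2|\beta|+1)}$. For $|\beta|\le K-1$ we have $H(2|\beta|+1)\le1-H$, so the bound is integrable. The integrals in (\ref{L}) are therefore Cauchy in $L^2$, and
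\[
\|L^\beta_{jk}(g)_t-L^\beta_{jk}(g)_s\|_2^2\le C\|g\|_\infty^2|t-s|^{2-H(2|\beta|+1)}.
\]
The exponent exceeds one. Kolmogorov's chaining gives a continuous version such that, for every interval $I$,
\begin{equation}\label{sup}
\E\sup_{s,t\in I}|L^\beta_{jk}(g)_t-L^\beta_{jk}(g)_s|^2\le C\|g\|_\infty^2|I|^{2-H(2|\beta|+1)}.
\end{equation}
By the supremum in (\ref{int}), this step also applies to $Z+x$ for any fixed $x\in\R^N$.

\medskip\noindent
Step 3) \emph{A Taylor expansion.} Consider the tempered distribution
\[
T_q=\sum_{j<k}\sum_{|\beta|=q-1}c_{jk}(\beta)\,\partial^\beta\mu_{jk}
\]
and the function $J(e,e')=(\mathcal T_e\otimes\mathcal T_{e'})\pi_{s,u}^{e,e'}$. By (\ref{der}), (\ref{int}) and the moments of $|\nu_{jk}|$, the function $J$ is smooth on $[0,c_0r^H]^2$, and
\begin{equation}\label{J}
|\partial_e^a\partial_{e'}^bJ|\le C_{a,b}\,r^{H(1-a-b)} .
\end{equation}

The heat equation gives $\partial\pi/\partial(e^2)=-\Delta_m\pi/8$. The Taylor series in $e$ of $\pi^{e,e'}(m-ew/2,m')$ is thus
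\[
\exp\Big(-\frac e2w\cdot\nabla_m-\frac{e^2}8\Delta_m\Big)\pi^{0,e'}=\sum_\beta\Big(-\frac e2\Big)^{|\beta|}\frac{\He_\beta(w)}{\beta!}\,\partial_m^\beta\pi^{0,e'} .
\]
Hence $J(0,e')=0$, and the coefficient of $e^q$ in $J$ is $(T_q\otimes\mathcal T_{e'})\pi^{0,e'}$. The same holds in the variable $e'$, and the coefficient of $e^qe'^{q'}$ is $(T_q\otimes T_{q'})\pi^{0,0}$.

Let $\Pi$ and $\Pi'$ take the Taylor polynomial of degree $K$ at zero, in $e$ and in $e'$ respectively. By (\ref{J}) and the integral form of the remainder,
\begin{equation}\label{rem}
|(1-\Pi)(1-\Pi')J(e,e')|\le C(ee')^{K+1}r^{-(2K+1)H}.
\end{equation}

\medskip\noindent
Step 4) \emph{Covariances of the remainders.} By (\ref{avg}), we can add to $\sigma^{p+q}$ a step function of size $O(n^{-2\alpha})$ so that the resulting function $g_q$ satisfies $n\int_{I_i}g_q=\bar\sigma_i^{p+q}$ for all $i$. Put
\[
D_i=\bar\sigma_i^p\Psi_i-n\sum_{q=1}^K\eps^q\sum_{j<k}\sum_{|\beta|=q-1}c_{jk}(\beta)L^\beta_{jk}(g_q\mathbb I_{I_i})_1 .
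\]
Lemma \ref{geo} and (\ref{sup}) give $\E D_i^2\le C\eps$. We claim that, for $h=|i-i'|\ge1$,
\begin{equation}\label{DD}
|\E D_iD_{i'}|\le C\eps\big(h^{-1}+h^{-(2K+1)H}\big).
\end{equation}
By the Cauchy--Schwarz inequality, we may assume that $h$ exceeds a large constant. Let $r=h/n$, so that $\eps_i,\eps_{i'}\le c_0r^H$. We use $\pi$ and $J$ at the times $(i/n,i'/n)$.

Let $s\in I_i$ and $u\in I_{i'}$. For each coordinate, the covariance function of $W$ gives
\begin{align*}
\Var M_i&=\Var Z_{i/n}-\eps_i^2/4+O(1/n),&\Var Z_s&=\Var Z_{i/n}+O(1/n),\\
\Cov(Z_s,Z_u)&=\Cov(Z_{i/n},Z_{i'/n})+O(r^{2H}/h),&\Cov(\xi_i,Z_u)&=O(r^Hh^{H-1}),\\
\Cov(\xi_i,M_i)&=(t_i^{2H}-t_{i-1}^{2H})/(2\eps_i)=O(n^{H-1}),&\Cov(\xi_i,\xi_{i'})&=O(h^{2H-2}).
\end{align*}
By averaging over endpoints, the second line remains true with $M_i$ in place of $Z_s$, or $M_{i'}$ in place of $Z_u$, or both. Note also that $1/n\le r^{2H}/h$ and $n^{H-1}\le r^Hh^{H-1}$.

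Let $\varphi_N$ be the standard Gaussian density on $\R^N$. In reduced coordinates, the covariance matrix of $(M_i,M_{i'},\xi_i,\xi_{i'})$ is thus within $O(h^{H-1})$ of that of
\[
\pi^{\eps_i,\eps_{i'}}(m,m')\,\varphi_N(\xi)\,\varphi_N(\xi').
\]
The segment joining these two matrices is uniformly positive definite. By the mean value theorem, the difference of the two densities has derivatives of order $d$ in $(m,m')$ bounded by
\[
C_d\,h^{H-1}r^{-dH}G_r(m,m')\exp(-c|\xi|^2-c|\xi'|^2).
\]
The same comparison holds, with the absent variables omitted, for $(M_i,Z_u,\xi_i)$ with $\pi^{\eps_i,0}$, for $(Z_s,M_{i'},\xi_{i'})$ with $\pi^{0,\eps_{i'}}$, and for $(Z_s,Z_u)$ with $\pi^{0,0}$.

Now expand $\E D_iD_{i'}$. By Lemma \ref{geo}, a factor $\Psi_i$ acts on the joint density through $\mathcal T_{\eps_i}^\xi$. By the $L^2$ convergence of Step 2, a local time factor of order $q$ acts through $n\eps^q\int_{I_i}g_q(s)\,T_q\,ds$. In each term, replace the density by its approximation. By (\ref{int}), a term involving $d$ derivatives changes by at most
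\[
C\eps^{2+d}\,h^{H-1}r^{-(d+1)H}\le C\eps/h .
\]
Since $n\eps^q\int_{I_i}g_q=\bar\sigma_i^p\eps_i^q$, Step 3 identifies the sum of the main terms:
\[
\E D_iD_{i'}=\bar\sigma_i^p\bar\sigma_{i'}^p\,(1-\Pi)(1-\Pi')J(\eps_i,\eps_{i'})+O(\eps/h).
\]
Together with (\ref{rem}), this proves (\ref{DD}).

\medskip\noindent
Step 5) \emph{Proof of (\ref{goal}).} Split each partial sum into dyadic blocks, as in the Rademacher--Menshov inequality. By (\ref{DD}),
\[
\E\max_{k\le n}\Big(\frac1n\sum_{i\le k}D_i\Big)^2\le\frac{C\log^2n}{n^2}\sum_{i,i'}|\E D_iD_{i'}|\le C\big(n^{-1-H}+n^{-2(K+1)H}\big)\log^3n .
\]
This is $o(1/n)$ because $2(K+1)H>1$. By (\ref{sup}), replacing $g_q$ by $\sigma^{p+q}$ costs $O_\Pp(n^{-H-2\alpha})$, uniformly in $t$. Again by (\ref{sup}),
\[
\E\sup_t\eps^{2q}|\Lambda_{q,t}-\Lambda_{q,\lfloor nt\rfloor/n}|^2\le Cn\,\eps^{2q}n^{-2+(2q-1)H}=Cn^{-1-H}.
\]
This proves (\ref{goal}).

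\medskip\noindent
Step 6) \emph{The Gaussian term without indicators.} We return to the full range $H<3/4$. Put
\[
S^n_{j,t}=\frac1{\sqrt n}\sum_{i\le nt}\bar\sigma_i^p\bar f(\xi_{i,j}),\qquad s_m=\sum_{|h|\le m}\gamma_h .
\]
We have $\sum_h\gamma_h^2<\infty$ and $s_m=o(\sqrt m)$. We first show that the finite-dimensional distributions of $(S_j^n)_{j\le N}$ converge stably to those of $(v\int_0^\cdot\sigma^pd\tilde W_j)_{j\le N}$. Here the $\tilde W_j$ are independent Brownian motions, independent of $\mathcal F$.

The Hermite expansion of $\bar f$ has no term of degree below two. Since $\sum_{i'}\varrho_{ii'}^2\le C$, it can be truncated with an $L^2$ error that is small uniformly in $n$. By continuity of $\sigma$, $\varrho_{i,i+h}$ converges, uniformly in $i$, to the correlation of fractional Gaussian noise at lag $h$. Dominated convergence then gives the limiting covariances $v^2\int_0^{s\wedge t}\sigma^{2p}$.

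In each chaos, the squared norm of a nontrivial contraction is at most $Cn^{-2}\operatorname{tr}(\mathbf G^4)$, where $\mathbf G=(\gamma_{i-i'})_{i,i'\le n}$. Moreover
\[
n^{-2}\operatorname{tr}(\mathbf G^4)\le n^{-2}\|\mathbf G\|_{\rm op}^2\operatorname{tr}(\mathbf G^2)\le Cs_n^2/n\to0 .
\]
A vector of multiple Wiener integrals with convergent covariances and vanishing contractions has a Gaussian limit (Nourdin and Peccati (2012), Theorems 5.2.7 and 6.2.3). We may add to this vector finitely many values of $Z$, which are orthogonal to the other components. The limit is therefore independent of $Z$, and the convergence is stable.

We also need the bound
\begin{equation}\label{mom}
\|S^n_{j,t}-S^n_{j,s}\|_\ell\le C|t-s|^{1/2}\qquad\text{for grid points }s,t .
\end{equation}
We follow Nourdin and Nualart (2020), using Meyer's inequalities as in Section 1.5 of Nualart (2006). Let $\mathsf D$, $\boldsymbol\delta$ and $\mathsf L$ be the Malliavin derivative, the divergence and the Ornstein--Uhlenbeck operator. The function $g=(-\mathsf L)^{-1}\bar f$ is even, and $g,g',g''$ belong to $L^\ell$ of the Gaussian measure. For $G=\sum_{ns<i\le nt}\bar\sigma_i^pg(\zeta_i)$, we have $\E\mathsf DG=0$ and $\boldsymbol\delta\mathsf DG=\sqrt n(S^n_{j,t}-S^n_{j,s})$. The inequality $\|\boldsymbol\delta U\|_\ell\le C(\|\E U\|+\|\mathsf DU\|_\ell)$ yields
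\[
\|\boldsymbol\delta\mathsf DG\|_\ell^2\le C\sum_{ns<i,i'\le nt}\varrho_{ii'}^2\|g''(\zeta_i)g''(\zeta_{i'})\|_{\ell/2}\le Cn|t-s| ,
\]
which is (\ref{mom}).

\medskip\noindent
Step 7) \emph{The Gaussian term with indicators.} Let
\[
A^n_t=\frac1{\sqrt n}\sum_j\sum_{i\le nt}\bar\sigma_i^p\bar f(\xi_{i,j})\chi_j(M_i).
\]
Suppose that $0<i-a\le nd$ and $\chi_j(M_i)\ne\chi_j(Z_{a/n})$. Then either two coordinates of $Z_{a/n}$ are within $2d^{H/2}$ of each other, or $|M_i-Z_{a/n}|>d^{H/2}$. This has probability at most $Cd^{H/2}$. With $\delta=H/(2\ell^*)$, we get
\begin{equation}\label{chi}
\|\chi_j(M_i)-\chi_j(Z_{a/n})\|_{\ell^*}\le Cd^\delta .
\end{equation}
Also, when $i$ and $i'$ range over $m$ consecutive integers,
\begin{equation}\label{sum}
\sum_{i,i'}(\gamma_{i-i'}+\bar\gamma_i)(\gamma_{i-i'}+\bar\gamma_{i'})\le Cm+C|\mathcal A|^2s_m^2 .
\end{equation}

Fix an integer $Q$ and let $\mathcal A=\{\lfloor kn/Q\rfloor:0\le k<Q\}$. Define $A^{n,Q}$ by replacing $\chi_j(M_i)$ in $A^n$ with $\chi_j(Z_{a/n})$, where $a$ is the largest element of $\mathcal A$ below $i$. By Lemma \ref{cov}, (\ref{chi}) and (\ref{sum}),
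\[
\limsup_n\E(A_t^n-A_t^{n,Q})^2\le CQ^{-\delta}.
\]
By Step 6, the finite-dimensional distributions of $A^{n,Q}$ converge stably. On the block $[k/Q,(k+1)/Q]$, the limit has the increments of $v\int\sigma^pd\tilde W_j$, where $j$ is the leading path at time $k/Q$. Given $\mathcal F$, this limit has the law of $v\int_0^\cdot\sigma^pd\tilde W$, whatever $Q$ is. Letting $Q\to\infty$ gives the stable convergence of the finite-dimensional distributions of $A^n$.

For tightness, let $s<t$ be grid points and write
\[
A_t^n-A_s^n=\sum_j\chi_j(Z_s)(S_{j,t}^n-S_{j,s}^n)+R_{s,t}.
\]
The same three estimates with $\mathcal A=\{ns\}$ give $\E R_{s,t}^2\le C(t-s)^{1+\delta}$. With (\ref{mom}) and $\delta'=\delta\wedge(\ell/2-1)$, we obtain
\[
\E\big(|A_t^n-A_s^n|\wedge1\big)^\ell\le C(t-s)^{1+\delta'} .
\]
The largest truncated increment over dyadic blocks of $2^k$ indices thus has $L^\ell$ norm at most $C(2^k/n)^{\delta'/\ell}$. Summing over $k$ gives
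\[
\limsup_n\Big\|\sup_{|t-s|\le d}|A^n_t-A^n_s|\wedge1\Big\|_\ell\le Cd^{\delta'/\ell}.
\]
Hence $A^n\stab v\int_0^\cdot\sigma^pd\tilde W$. Together with (\ref{dec}), Step 1 and (\ref{goal}), this proves the proposition.

\subsection{Proof of Theorem \ref{main}}

Step 1) \emph{Change of measure.} Let $P_N$ and $Q_N$ be the laws of $(Z_1,\dots,Z_N)$ in the models (\ref{BR}) and (\ref{fin}). We show that $P_N$ is equivalent to the restriction of $Q_N$ to $\{z_{1,0}>\dots>z_{N,0}\}$.

For $t\ge0$,
\[
\tfrac12t^{2H}=\Cov(W_{-1},W_t)+\tfrac12\big((1+t)^{2H}-1\big).
\]
The first term belongs to the Cameron--Martin space of $W$. On $[0,\tau(1)]$, the second is the restriction of a smooth compactly supported function vanishing at $0$, which belongs to that space by Lemma \ref{bump}(a). By the Cameron--Martin theorem, the increment process $(Z_t-Z_0)_t$ has equivalent laws under $P_N$ and $Q_N$.

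Under $P_N$, the initial value is independent of the increments and has a positive density on the ordered set. Under $Q_N$, it is Gaussian given the increments. Its conditional variance is positive, by Lemma \ref{bump}(a) applied to a function $\psi$ supported in $(-1,1)$ with $\psi(0)=1$. This proves the equivalence. It also shows that adding a constant vector to the path preserves the null sets of $Q_N$.

Convergence in probability and stable convergence are preserved by an absolutely continuous change of measure. Proposition \ref{finite} therefore holds for the first $N$ paths of (\ref{BR}), with the limits (\ref{L}) taken in probability. Stability with respect to all of $\mathcal F$ follows by conditioning the test variable on these paths.

\medskip\noindent
Step 2) \emph{Localization.} By Fernique's theorem, $\E\exp(\sup_{t\le1}W_{\tau(t)})<\infty$. For each real $x$, the number of $j$ with $\sup_tZ_{j,t}>x$ is thus Poisson with finite mean. Hence the events
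\[
\Omega_N=\Big\{\sup_tZ_{l,t}\le\inf_tZ_{1,t}-1\ \text{ for all }l>N\Big\}
\]
increase to an event of probability one. On $\Omega_N$, we have $\log\eta=Z_1\vee\dots\vee Z_N$.

Let $\kappa<1/2$. On $\Omega_N$, the function $\partial^\beta\mu_{jk}^\kappa(Z_s)$ vanishes if $j$, $k$ or an index in the support of $\beta$ exceeds $N$. Otherwise it equals its value for the first $N$ paths. All the quantities in the theorem thus coincide on $\Omega_N$ with those of Step 1. Letting $N\to\infty$ completes the proof.

\subsection{Proof of Proposition \ref{bias}}

Step 1) \emph{Proof of (ii).} By symmetry, $c_{jk}(1_l)$ equals $c_{12}(1_1)$ for $l\in\{j,k\}$, and $c_{12}(1_3)$ otherwise. The function $\mu^\kappa_{jk}$ is invariant under a common shift of the coordinates, so $\sum_l\partial_l\mu_{jk}^\kappa=0$. Hence $L_{jk}^{1_j}+L_{jk}^{1_k}=\sum_{l\ne j,k}L_{jkl}$. Each triple arises from three pairs, which gives (ii).

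\medskip\noindent
Step 2) \emph{A reduction for (iii).} Suppose that $\Lambda_{q,t}=0$ almost surely. We show that $T_q=0$ for every $N$.

Given the first $N$ paths, $\Omega_N$ is the event that a Poisson variable with finite mean vanishes, so it has positive conditional probability. The $N$-path version of $\Lambda_{q,t}$ therefore vanishes $P_N$-almost surely. By equivalence and symmetry it vanishes $Q_N$-almost surely, and then also for each shifted process $Z+x$.

Taking expectations gives $T_q*\psi=0$, where $\psi=\int_0^t\sigma_s^{p+q}\psi_s\,ds$ and $\psi_s$ is the density of $Z_s$ under $Q_N$. The Fourier transform of $\psi$ is smooth and positive, so $T_q=0$.

To prove (iii), it thus suffices to find one $N$ for which $T_q\ne0$. We use the generating function
\begin{equation}\label{gen}
\sum_\beta c_{jk}(\beta)z^\beta=\int\exp\Big(\frac12z\cdot w-\frac18\sum_lz_l^2\Big)\nu_{jk}(dw).
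\end{equation}

\medskip\noindent
Step 3) \emph{Proof of (i), and of (iii) for odd $q$.} Take $N=2$. Then $T_q=a_q\delta^{(q-1)}(z_1-z_2)$ with $a_1=c_{12}(0)$. Let $S=(\xi_1+\xi_2)/2$ and $A=|\xi_1-\xi_2|/2$, which are independent. By (\ref{nu}) and (\ref{gen}),
\[
\sum_{q\ge1}a_q(\mathrm i\theta)^{q-1}=e^{\theta^2/4}\,\E\int_{-A}^A\cos(\theta y)\big[f(S+y)-f(S+A\operatorname{sgn}y)\big]dy .
\]
Replace $f(u)$ for a moment by $\cos(\omega u)$. Using
\[
\E\sin(yA)=\frac y{\sqrt\pi}\int_0^1e^{-y^2(1-x^2)/4}dx,
\]
we find that the right-hand side equals
\[
\frac2{\sqrt\pi}\int_0^1e^{\theta^2x^2/4}\,\frac\omega\theta\sinh\Big(\frac{\theta\omega(1-x^2)}2\Big)e^{-\omega^2s^2/2}\,dx,\qquad s^2=1-x^2/2 .
\]
For odd $q$, the coefficient of $\theta^{q-1}$ is a mixture, with positive weights, of the quantities
\[
\omega^{2k}e^{-\omega^2s^2/2}=(-1)^ks^{-2k}\,\E[f(s\xi_1)\He_{2k}(\xi_1)],\qquad1\le k\le(q+1)/2 .
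\]
Both expressions for this coefficient integrate $f$ against a finite even signed measure. They agree on cosines, so the measures coincide, and the formula extends to $f(u)=|u|^p$. For this $f$, the right-hand side of the last display equals
\[
-p\,m_p\,s^{p-2k}\prod_{i=1}^{k-1}(2i-p).
\]
Taking $q=1$ gives $a_1=\lambda_p$, which proves (i) and is nonzero for $p\ne0$. If $0\ne p\le2$, each of these quantities is zero or has the sign of $-p$, and the one with $k=1$ is nonzero. Hence $a_q\ne0$ for all odd $q$.

\medskip\noindent
Step 4) \emph{Proof of (iii) for even $q$ and $p=2$.} Take $N=3$ and write $q=2d-2$ with $d\ge2$. For $\{j,k,l\}=\{1,2,3\}$ we have $\partial_l\mu_{jk}=-\mu_{123}$, where $\mu_{123}=\delta(z_1-z_2)\delta(z_1-z_3)\,dz$. Hence
\[
\partial_1\partial_2\partial_3T_q=-P(\partial)\mu_{123},\qquad P(z)=\sum_{j<k}z_jz_k\sum_{|\beta|=q-1}c_{jk}(\beta)z^\beta .
\]
It suffices to show that $P$ does not vanish identically on the plane $z_1+z_2+z_3=0$.

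Let $x$ be a point of this plane with nonzero coordinates, and let $\phi(u)=e^{x\cdot w(u)}$. On the event $O=\{\xi_a<\xi_b<\xi_c\}$, the function $\log\phi$ has the successive slopes $0,2x_a,-2x_c,0$. The measure $\phi''$ has an atom $2x_j\phi(\xi_j)$ at each $\xi_j$. Formula (\ref{nu}) therefore gives
\[
4\sum_{j<k}x_jx_k\int e^{x\cdot w}\nu_{jk}^\xi(dw)=-\int u^2\phi''(du)+2\sum_jx_j\xi_j^2 .
\]
The last sum is centered. By (\ref{gen}), $-P(2x)$ is the homogeneous part of degree $2d-1$ of $e^{-|x|^2/2}\,\E\int u^2\phi''(du)$. On $O$, integration by parts gives
\begin{equation}\label{ibp}
\int u^2\phi''(du)=2\xi_ae^{x\cdot\xi}-2\xi_ce^{-x\cdot\xi}+\frac{e^{x'\cdot\xi}-e^{x\cdot\xi}}{x_a}+\frac{e^{x'\cdot\xi}-e^{-x\cdot\xi}}{x_c},
\end{equation}
where $(x'_a,x'_b,x'_c)=(-x_a,x_a-x_c,x_c)$. Note that $|x'|^2-|x|^2=-4x_ax_c$.

For $y\in\R^3$, we have $\E[e^{y\cdot\xi}\mathbb I_O]=e^{|y|^2/2}\,\Theta(y_b-y_a,y_c-y_b)$, where $\Theta$ is the distribution function of $(\xi_a-\xi_b,\xi_b-\xi_c)$. The expectations of the first two terms of (\ref{ibp}) follow by differentiating in $y$. The function $\Theta$ is symmetric, $\Theta(0,0)=1/6$, and
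\[
\partial_s\Theta(s,u)=\frac{e^{-s^2/4}}{2\sqrt\pi}\,\Phi\big(\sqrt{2/3}\,(u+s/2)\big),
\]
where $\Phi$ is the standard Gaussian distribution function. Thus the even part of $\Theta$ is $1/6$ plus $\sqrt3/\pi$ times a power series with rational coefficients.

Only this even part contributes to the odd degree $2d-1$. It follows that
\[
-P(2x)=P_0(x)+\frac{\sqrt3}\pi P_1(x),
\]
where $P_0$ and $P_1$ are rational functions with rational coefficients, and $P_0$ is obtained by replacing $\Theta$ with $1/6$. After this replacement, only the terms in $e^{x'\cdot\xi}$ contribute to degrees above one. Summing over the six orderings, we get
\[
P_0(x)=\frac13\sum_{a<c}\Big(\frac1{x_a}+\frac1{x_c}\Big)\frac{(-2x_ax_c)^d}{d!}=-\frac{(-2)^d}{3\,d!}\,x_1x_2x_3\sum_{a<c}(x_ax_c)^{d-2}.
\]
This is nonzero at the rational points of the plane that are close to $(1,-1,0)$ and have $x_3\ne0$. Since $\sqrt3/\pi$ is irrational, $P(2x)\ne0$ at such points.

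\subsection{Proofs of Corollary \ref{cor} and Remark \ref{sharp}}

We have $\sum_db_d=1$ and $\sum_db_d2^{-dqH}=0$ for $1\le q\le K$, so the bias terms cancel. In the model (\ref{fin}), the process in the corollary is thus $\sum_db_d2^{-d/2}A^{2^dn}+o_\Pp(1)$, uniformly in $t$.

Consider two normalized increments from any of the $K+1$ grids, lying in $I_i$ and $I_{i'}$. Their correlation is $O(\gamma_{i-i'})$. For a fixed relative position, it converges uniformly to its value for $\sigma\equiv1$. Step 6 of Section 4.2 therefore applies to $\sum_db_d2^{-d/2}S_j^{2^dn}$, with $\tilde v$ in place of $v$. The approximation and the tightness in Step 7 hold for each $d$ separately. This gives the convergence for the model (\ref{fin}), and Section 4.3 transfers it to $\log\eta$.

We turn to Remark \ref{sharp}. At $p=-1/2$ we have $m_{2p}=\infty$. At $H=3/4$, the squared correlations of fractional Gaussian noise are not summable, while the second Hermite coefficient $p\,m_p/2$ of $f$ is nonzero. Finally, take
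\[
\sigma_t^{1/H}=6+\sum_{k\ge1}2^{-k/4}\cos(2^{k+1}\pi t),
\]
which is positive and $1/4$-H\"older. For $n=2^k$, the function $\cos(2\pi nt)$ has mean zero on each $I_i$. Hence
\[
\sum_i\int_{I_i}\big(\sigma_s^{1/H}-\bar\sigma_i^{1/H}\big)^2ds\ge\tfrac12n^{-1/2}.
\]
If $pH\notin\{0,1\}$, the second derivative of $x^{pH}$ has constant sign and is bounded away from zero on the range of $\sigma^{1/H}$. It follows that
\[
\Big|\frac1n\sum_{i\le n}\bar\sigma_i^p-\int_0^1\sigma_s^pds\Big|\ge cn^{-1/2}.
\]
Estimate (\ref{avg}) and Steps 2 to 7 of Section 4.2 remain valid for $\alpha=1/4$. The stated limit therefore holds with the centering $m_pn^{-1}\sum_{i\le nt}\bar\sigma_i^p$, and cannot hold with $m_p\int_0^t\sigma_s^pds$.

\end{document}
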